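\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Trop}{\operatorname{Trop}}
\newcommand{\Vol}{\operatorname{Vol}}

\title[On descent varieties at KKT points]{On the degree of descent varieties at KKT points in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a real polynomial of degree at most $d\ge2$ in $n$ variables, and let $x^*$ be a KKT point of $f$ on a polyhedron that is not a local minimizer. For isolated KKT points, Guo, Kim, Jiao and Ph\d{a}m detect this failure on the tangency curve. We ask how small the degree of such a witness can be, if it may be any variety of dimension $r<n$. Degree $(d-1)^{n-r}$ always suffices. We show that on the nonnegative orthant, degree $(1-o(1))\,d^{n-r}$ can be necessary for fixed $n$ and $d\to\infty$, so the leading constant is exact in every dimension. At isolated KKT points on the orthant, degree $\frac rn(d-4n)^{n-r}$ can be necessary when $d>4n$. Finally, for even $n$ and even $d\ge4$, we construct a rational polynomial with an isolated unconstrained critical point that is not a local minimizer, but is one on every rational hypersurface of degree at most $d-2$ through it. Here the bound $d-1$ is attained exactly.
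\end{abstract}

\subjclass[2020]{90C23, 14P10, 14Q20}
\keywords{KKT points, tangency varieties, descent varieties, degree bounds, curve selection}
\maketitle

\section{Introduction}

We study the optimization problem
\begin{equation}\label{eq:P}
\min_{x\in\RR^n}\ f(x)\qquad\text{s.t.}\quad x\in S,
\end{equation}
where $f$ is a real polynomial of degree at most $d$ and $S$ is a polyhedron. The main cases are the orthant $S=\RR^n_+$ and the whole space.

Suppose that a Karush--Kuhn--Tucker (KKT) point $x^*$ of \eqref{eq:P} is not a local minimizer. Call an algebraic set $V\subset\CC^n$ a \emph{descent variety} if $x^*$ already fails to be a local minimizer of $f$ on $S\cap V$. For $1\le r\le n-1$, let $\delta_r$ be the least degree of a descent variety of dimension at most $r$. How large can $\delta_r$ be?

The question comes from the work of Guo, Kim, Jiao and Ph\d{a}m \cite{GKJP}, which extends \cite{GP}. They decide the type of an isolated KKT point, under the linear independence constraint qualification (LICQ), from the values of $f$ at the points where the \emph{tangency curve} meets a small sphere. This curve is a descent variety. Its degree can be about $d^{n-1}$, and it governs the size of the polynomial system solved in their final step. It is natural to try to improve the method by substituting a simpler curve, or a surface of low degree. The numbers $\delta_r$ limit every such substitution, even one made with full knowledge of $f$.

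Lines are not enough, as Peano's example $(y-x^2)(y-2x^2)$ shows. For unconstrained cubics, Ahmadi and Zhang \cite{AZ} proved that parabolas are. Ph\d{a}m \cite{Pham} characterized local minimizers of semialgebraic functions through tangency varieties, and Gwo\'zdziewicz \cite{Gw} used polar curves to bound the order of an isolated zero. For curve selection in arbitrary semialgebraic sets, Jelonek and Kurdyka \cite{JK} obtained the degree bound $d^{O(n^2)}$, which Basu and Roy \cite{BR} lowered to $O(d)^{4n+3}$. In our setting, a standard polar variety argument gives
\begin{equation}\label{eq:upper}
\delta_r\le(d-1)^{n-r}
\end{equation}
(Theorem~\ref{th:upper}). The best lower bound that we can extract from the literature comes from changing one sign in an example of Koll\'ar \cite{Kollar}. For $k=\lfloor d/2\rfloor\ge2$, the polynomial
\[
\sum_{i=1}^{n-1}(x_{i+1}-x_i^k)^2-x_n^{2k}
\]
has $\delta_1\ge k^{n-1}$ at the origin. The squaring costs a factor $2$ in each variable, so for large $d$ this misses \eqref{eq:upper} by about $2^{n-1}$.

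In this paper we remove the exponential loss and treat varieties of every dimension. We construct examples of three kinds.
\begin{enumerate}
\item[(a)] On $\RR^n_+$, for $n\ge3$ and $d>16n$, there is a non-isolated KKT point with
\[
\delta_r\ge\big(d-4\sqrt{nd}\big)^{n-1}\big/d^{\,r-1}
\]
for all $r$ (Theorem~\ref{th:general}). Hence \eqref{eq:upper} is asymptotically exact for fixed $n$ and $r$.
\item[(b)] On $\RR^n_+$, for $d>4n$, there is an \emph{isolated} KKT point with
\[
\delta_r\ge\frac rn\,(d-4n)^{n-r}
\]
for all $r$. For fixed $d\ge12$ and growing $n$, isolated KKT points reach the growth rate $\delta_1^{1/n}\ge d-O(\log d)$ (Theorem~\ref{th:isolated}).
\item[(c)] Without constraints, and for varieties defined over $\QQ$, the bound \eqref{eq:upper} for $r=n-1$ is attained \emph{exactly} at an isolated critical point whenever $n$ and $d\ge4$ are even. For $r=1$ it is attained up to a factor $n-1$ whenever $d\ge4$ is even and divisible by $n-1$ (Theorem~\ref{th:rational}).
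\end{enumerate}
The points in (b) and (c) satisfy the hypotheses of \cite{GKJP} on isolation and LICQ. All these bounds concern the degree of a witness, and not the running time of an arbitrary algorithm.

In place of squares we use the arithmetic-geometric mean (AM--GM) inequality. Nonnegative polynomials of this kind go back to Hurwitz and Motzkin and are studied in \cite{Reznick,IdW}. What is new is the choice of exponents, which forces the orders of vanishing of every descent arc to be very large. A tropical degeneration turns this into a bound in every dimension. For hypersurfaces in (c) we use the norm forms with which Scheiderer \cite{Scheiderer} separated real from rational sums of squares.

Section~\ref{sec:pre} collects the background. Section~\ref{sec:descent} states the upper bound and reduces lower bounds to toric varieties. Section~\ref{sec:lower} proves (a) and (b), and Section~\ref{sec:comp} proves (c). The upper bound is proved in Appendix~\ref{app}.

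\section{Preliminaries}\label{sec:pre}

We write $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$, and $\Delta_n$ for the convex hull of the origin and the unit vectors of $\RR^n$. An integer vector is \emph{primitive} if its entries have greatest common divisor $1$. For a lattice polytope $\Pi$, the volume $\Vol(\Pi)$ is taken in its affine hull and normalized so that a unimodular simplex has volume $1$. It is a positive integer.

Following \cite{GKJP}, we impose no sign condition on the multipliers when we speak of isolated KKT points. On $\RR^n_+$ this means isolation in the set
\[
\Sigma(f,\RR^n_+)=\{x\in\RR^n_+\mid x_i\,\partial_if(x)=0,\ i=1,\dots,n\},
\]
which implies isolation in the usual sense. In all our examples $x^*=0$, $f(0)=0$, $\nabla f(0)=0$, and LICQ holds.

\subsection{Semialgebraic geometry}
An \emph{arc} at $x^*$ is a nonconstant real analytic map $\phi\colon(-\epsilon,\epsilon)\to\RR^n$ with $\phi(0)=x^*$. We say that it lies in a set $A$ if $\phi(\tau)\in A$ for all small $\tau>0$. If $x^*=0$ and no coordinate of $\phi$ vanishes identically, the orders of vanishing of the coordinates at $\tau=0$ form the \emph{order vector} of $\phi$.

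\begin{lemma}[Curve Selection Lemma \cite{Milnor}]\label{lem:csl}
If $A\subset\RR^n$ is semialgebraic and $x^*\in\overline A\setminus A$, then some arc at $x^*$ lies in $A$.
\end{lemma}

\subsection{Algebraic geometry}
The degree of an algebraic set $V\subset\CC^n$ is the sum of the degrees of its irreducible components. We use two facts from \cite{Heintz}. The first is the B\'ezout inequality $\deg(V\cap V')\le\deg V\cdot\deg V'$. The second is that every $V\ne\CC^n$ lies in the zero set of a nonzero polynomial of degree at most $\deg V$. This polynomial can be taken rational if $V$ is defined over $\QQ$.

If $V$ is irreducible of dimension $s$, then the polynomials of degree at most $j$ restrict to a space of functions on $V$ of dimension
\begin{equation}\label{eq:hilbert}
H_V(j)=\deg V\cdot j^s/s!+O(j^{s-1}).
\end{equation}

For a rational subspace $L\subset\RR^n$, put
\[
T_L=\{x\in(\CC^*)^n\mid x^v=1\text{ for all }v\in L^\perp\cap\ZZ^n\},
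\]
and let $X_L$ be the closure of this torus in $\CC^n$. It is irreducible of dimension $\dim L$. Let $\pi_L\colon\RR^n\to\RR^n/L^\perp$ be the projection, and give the target the lattice $\pi_L(\ZZ^n)$. By \cite[Theorem 4.16]{Sturmfels},
\begin{equation}\label{eq:toric}
\deg X_L=\Vol(\pi_L(\Delta_n)).
\end{equation}
In particular, $\deg X_{\RR w}=\max_iw_i$ if $w$ is primitive with positive entries.

Let $\Trop(V)$ be the set of $u\in\RR^n$ such that no nonzero polynomial vanishing on $V$ has a unique monomial $x^\alpha$ of least weight $\langle u,\alpha\rangle$.

\begin{theorem}[{Bieri--Groves; see \cite[Chapter 3]{MS}}]\label{th:BG}
Let $V\subset\CC^n$ be irreducible of dimension $s$ and not contained in a coordinate hyperplane. Then $\Trop(V)$ is a finite union of rational polyhedral cones, each of dimension $s$.
\end{theorem}

\section{Descent varieties and tangencies}\label{sec:descent}

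\subsection{Descent varieties}
Let $x^*\in S$ be a point that is not a local minimizer of $f$ on $S$.

\begin{definition}
A \emph{descent arc} is an arc at $x^*$ that lies in $\{x\in S\mid f(x)<f(x^*)\}$. A \emph{descent variety} is an algebraic set containing a descent arc. For $1\le r\le n-1$, we denote by $\delta_r=\delta_r(f,S,x^*)$ the least degree of a descent variety of dimension at most $r$. If $f$, $S$ and $x^*$ are rational, $\delta_r^\QQ$ denotes the same minimum over the varieties defined over $\QQ$.
\end{definition}

By Lemma~\ref{lem:csl}, this agrees with the description in the Introduction. Also, $\delta_{n-1}^\QQ$ is the least degree of a nonzero rational polynomial that vanishes on some descent arc.

\begin{theorem}\label{th:upper}
Let $S$ be a polyhedron and let $\deg f\le d$, where $d\ge2$. Then $\delta_r\le(d-1)^{n-r}$. If the data are rational, then also $\delta_r^\QQ\le(d-1)^{n-r}$.
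\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}\label{rk:tangency}
On a $k$-dimensional face of $S$ through $x^*$, the tangency variety of \cite{GKJP} is defined by the condition that the gradient of the restriction of $f$ is parallel to $x-x^*$. These equations have degree at most $d$, so their one-dimensional components have total degree at most $d^{k-1}$. For a fixed polyhedron, the tangency curve therefore has degree at most $d^{n-1}+O(d^{n-2})$.
\end{remark}

\subsection{Reduction to toric varieties}

\begin{lemma}\label{lem:toric}
Let $V\subset\CC^n$ be an algebraic set of dimension at most $r$ that contains an arc at $0$ with order vector $w$. Then there is a rational subspace $L\ni w$ with $\dim L\le r$ and $\deg V\ge\deg X_L$.
\end{lemma}
\begin{proof}
The polynomials that vanish on the arc form a prime ideal, so the arc lies in one irreducible component of $V$. We may thus assume that $V$ is irreducible, of dimension $s\le r$. A polynomial with a unique monomial of least $w$-weight does not vanish on the arc, so $w\in\Trop(V)$. By Theorem~\ref{th:BG}, $w$ lies in an $s$-dimensional rational cone $\sigma\subset\Trop(V)$. Let $L$ be its span and let $\Lambda=L^\perp\cap\ZZ^n$.

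Choose $u\in\sigma$ outside the countably many hyperplanes $v^\perp$ with $v\in\ZZ^n\setminus\Lambda$. Monomials whose exponents are pairwise incongruent modulo $\Lambda$ have distinct $u$-weights. Since $u\in\Trop(V)$, they are linearly independent on $V$. On the other hand, monomials with congruent exponents coincide on $X_L$. Hence $H_V(j)\ge H_{X_L}(j)$ for all $j$. Both varieties have dimension $s$, and \eqref{eq:hilbert} gives the claim.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $w\in\ZZ^n$ be primitive with positive entries, and let $e\ge2$ and $W\ge1$ be integers. Let $\Pi\subset e\Delta_n$ be a lattice polytope of dimension $n-1$ on which $\langle w,\cdot\rangle=W$. Let $V$ be an algebraic set of dimension at most $r$ that contains an arc at $0$ whose order vector is a multiple of $w$. Then the following statements hold:
\begin{enumerate}
\item[\rm(i)] $\deg V\ge W/e^r$;
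\item[\rm(ii)] if $\Pi$ has a lattice point in its relative interior, then $\deg V\ge rW/e^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $L$ from Lemma~\ref{lem:toric} and put $s=\dim L$. Since $w\in L$, it induces a primitive functional on the lattice $\pi_L(\ZZ^n)$. The lattice polytope $\Pi'=\pi_L(\Pi)$ has dimension $s-1$ and lies at height $W$ for this functional. The pyramid over $\Pi'$ with apex $0$ has volume $W\Vol(\Pi')$ and is contained in $e\,\pi_L(\Delta_n)$. By \eqref{eq:toric},
\[
\deg V\ge W\Vol(\Pi')/e^s.
\]
This proves (i).

In case (ii), $\Pi'$ also has a lattice point in its relative interior. If $s\ge2$, then $\Pi'$ has at least $s$ facets, and the pyramids over them with this point as apex give $\Vol(\Pi')\ge s$. For $s=1$ this inequality is trivial. Finally, $s/e^s\ge r/e^r$ because $s\le r$ and $e\ge2$.
\end{proof}

\section{Lower bounds on the orthant}\label{sec:lower}

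Throughout this section, $S=\RR^n_+$ and $x^*=0$.

\subsection{On arbitrary KKT points}

\begin{theorem}\label{th:general}
Let $n\ge3$ and $d>16n$. There is an $f\in\ZZ[x]$ of degree at most $d$ for which $0$ is a KKT point but not a local minimizer, and
\[
\delta_r\ge\big(d-4\sqrt{nd}\big)^{n-1}\big/d^{\,r-1},\qquad r=1,\dots,n-1.
\]
\end{theorem}
\begin{proof}
Put $p=n-2$ and name the variables $t,y_1,\dots,y_p,z$. Let
\[
k=\big\lceil\sqrt{nd}\,\big\rceil,\qquad q=\Big\lfloor\frac{d-k-1}{k+p}\Big\rfloor,\qquad a=kq+1.
\]
We have $2k+p+1<2\sqrt{nd}+2n<d$, so $q\ge1$. From $(k+p)(q+1)\ge d-k$ and $pq\le nd/k\le\sqrt{nd}$ we obtain
\begin{equation}\label{eq:a}
a\ge d-(2k+p-1)-pq\ge d-4\sqrt{nd}.
\end{equation}
With $Y=y_1\cdots y_p$, define
\begin{equation}\label{eq:f1}
f=Y^qz^k\Big(\frac z{Y^q}+\sum_{i=1}^{p-1}\frac{y_i^a}{y_{i+1}}+\frac{y_p^a}{z^k}-t^a\Big).
\end{equation}
This is a polynomial of degree $(k+p)q+k+1\le d$, and $\nabla f(0)=0$. Denote the exponents of its positive terms by $\alpha_0,\dots,\alpha_p$, in the order displayed, and that of its negative term by $\gamma$.

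\emph{Step 1: a cone of weights.} For $u=(u_t,u_1,\dots,u_p,u_z)\in\RR^n$, let
\[
\rho_0=u_z-q\sum_{i=1}^pu_i,\qquad\rho_i=au_i-u_{i+1}\quad(1\le i<p),\qquad\rho_p=au_p-ku_z,
\]
so that $\langle u,\alpha_j-\gamma\rangle=\rho_j-au_t$. Since $a-1=kq$, summing these forms gives
\[
u_1=k\rho_0+\rho_1+\dots+\rho_p.
\]
Solving successively for the other coordinates, we find
\[
u_i=a^{i-1}u_1-\sum_{j=1}^{i-1}a^{i-1-j}\rho_j,\qquad ku_z=a^pu_1-\sum_{j=1}^pa^{p-j}\rho_j.
\]
Thus $u_t,\rho_0,\dots,\rho_p$ are linear coordinates on $\RR^n$. Moreover, $u_i$ and $u_z$ are nonnegative combinations of $\rho_0,\dots,\rho_p$, in which $\rho_0$ has coefficient $ka^{i-1}$ and $a^p$, respectively. Consequently, every point of
\[
\mathcal C=\{u\in\RR^n\mid u_t>0,\ \rho_j\ge au_t\text{ for }j=0,\dots,p\}
\]
has positive coordinates and satisfies
\begin{equation}\label{eq:far}
u_z\ge a^p\rho_0\ge a^{n-1}u_t.
\end{equation}

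\emph{Step 2: the descent arcs.} If $u$ is an integer point in the interior of $\mathcal C$, then $x^\gamma$ dominates the other terms on the arc $x_i=\tau^{u_i}$. So the origin is not a local minimizer. Conversely, if $x\in S$ and $f(x)<0$, then all coordinates of $x$ are positive and $x^{\alpha_j}<x^\gamma$ for all $j$. Hence every descent arc has an order vector, and it belongs to $\mathcal C$.

\emph{Step 3: the degree.} Let $V$ be a descent variety of dimension at most $r$. Lemma~\ref{lem:toric} gives a rational subspace $L$ of dimension $s\le r$ that meets $\mathcal C$ and satisfies $\deg V\ge\deg X_L$. The rational polyhedron $L\cap\mathcal C\cap\{u_t=1\}$ is nonempty and contains no line, so it has a vertex $u^*$. Therefore some $s-1$ of the equations $\langle u,\alpha_j-\gamma\rangle=0$ cut out the line $\RR u^*$ in $L$.

The corresponding binomials $x^{\alpha_j}-x^\gamma$ have degree at most $d$. They cut out of $T_L$ a one-dimensional subgroup with identity component $T_{\RR u^*}$. Hence $X_{\RR u^*}$ is an irreducible component of their zero set in $X_L$, and the B\'ezout inequality gives
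\[
\deg X_{\RR u^*}\le d^{\,s-1}\deg X_L\le d^{\,r-1}\deg V.
\]
By \eqref{eq:far}, the primitive integer vector on the ray through $u^*$ has an entry at least $a^{n-1}$. So the left-hand side is at least $a^{n-1}$, and \eqref{eq:a} completes the proof.
\end{proof}

\begin{corollary}\label{cor:sharp}
Fix $n\ge2$ and $1\le r\le n-1$. The maximum of $\delta_r$, over all polyhedra in $\RR^n$, all polynomials of degree at most $d$ and all KKT points that are not local minimizers, equals $\big(1-O(d^{-1/2})\big)\,d^{n-r}$ as $d\to\infty$.
\end{corollary}
\begin{proof}
For $n\ge3$, combine Theorems~\ref{th:upper} and~\ref{th:general}. For $n=2$ and $d\ge3$, take $f=z^2-zt^{d-1}$. Its descent arcs satisfy $0<z<t^{d-1}$, so $\delta_1=d-1$ by Lemma~\ref{lem:toric} and Theorem~\ref{th:upper}.
\end{proof}

Thus the B\'ezout bound for the tangency curve in Remark~\ref{rk:tangency} is asymptotically the best possible among all curves.

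\subsection{On isolated KKT points}
The $t$-axis consists of KKT points of \eqref{eq:f1}, so a different construction is needed under the hypotheses of \cite{GKJP}. Fix integers $q\ge2$, $e\ge3q$ and $d\ge e+3$, with $q\mid e$. Write
\[
n-1=p_1+\dots+p_B,\qquad1\le p_b\le q-1,
\]
where $p_1\ge2$ if $B\ge2$. The variables are $t$ and $y_{b,j}$, for $1\le b\le B$ and $1\le j\le p_b$. The blocks are linked through
\[
\eta_1=1,\qquad\eta_b=y_{b-1,1}\quad(b\ge2).
\]
Within one block, we drop the index $b$ and define the monomials
\[
m_j=y_j^{e-1}y_{j+1}\quad(1\le j<p),\qquad m_p=y_p^{e-1-q}\,y_1\,\eta^q,
\]
\[
m_*=t^{e(q-p)/q}\,(y_1\cdots y_p)^{e/q}\,y_p^{-1}\,\eta.
\]
They have degree at most $e$, and $m_*^q=t^{e(q-p)}m_1\cdots m_p$. By the AM--GM inequality,
\[
P_b=(q-p)\,t^e+m_1+\dots+m_p-q\,m_*
\]
is nonnegative on $S$. Our objective is
\begin{equation}\label{eq:f2}
f=\sum_{b=1}^BP_b-t^{e+1}+\sum_{i=1}^nx_i^d,
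\end{equation}
where the last sum runs over all $n$ variables. Finally, put
\[
N_b=\frac{1+(e-1-q)(1-e)^{p_b-1}}q,\qquad M=|N_1\cdots N_B|.
\]
Since $q\mid e$, each $N_b$ is an integer. Its sign is $(-1)^{p_b-1}$. As $e\ge2q+2$,
\begin{equation}\label{eq:N}
|N_b|\ge\frac{e-2-q}q\,(e-1)^{p_b-1}\ge(e-1)^{p_b-1}.
\end{equation}

\begin{proposition}\label{prop:rigid}
For the polynomial \eqref{eq:f2}, the following statements hold:
\begin{enumerate}
\item[\rm(i)] $\nabla f(0)=0$, and $\Sigma(f,S)$ is finite;
\item[\rm(ii)] up to a scalar, exactly one nonzero vector $w$ gives the same weight to $t^e$ and to the monomials $m_j$ of all blocks. It can be chosen primitive with positive entries, and then its $t$-entry is $M$;
\item[\rm(iii)] the origin is not a local extremum point of $f$ on $S$;
\item[\rm(iv)] every arc at $0$ that lies in $\{x\in S\mid f(x)\le0\}$ has an order vector, which is a multiple of $w$.
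\end{enumerate}
\end{proposition}
\begin{proof}
(i) All monomials of $f$ have degree at least $2$. The leading form of $f$ is $\sum x_i^d$. Hence, on each coordinate subspace, the partial derivatives of the restriction of $f$ have no common zero at infinity. So they have finitely many common complex zeros.

(ii) Give $t$ the weight $\omega_0$ and $y_{b,j}$ the weight $\omega_0+\omega_{b,j}$. Then $\eta_b$ has weight $\omega_0+\sigma_b$, where $\sigma_1=-\omega_0$ and $\sigma_b=\omega_{b-1,1}$ for $b\ge2$. The conditions for block $b$ read
\[
(e-1)\,\omega_{b,j}+\omega_{b,j+1}=0\quad(j<p_b),\qquad(e-1-q)\,\omega_{b,p_b}+\omega_{b,1}+q\sigma_b=0.
\]
They are equivalent to $\omega_{b,j}=(1-e)^{j-1}\omega_{b,1}$ and $N_b\,\omega_{b,1}=-\sigma_b$. So the solution is unique up to a scalar, and for $\omega_0=1$ it is
\[
\omega_{b,j}=\frac{(-1)^{b-1}(1-e)^{j-1}}{N_1\cdots N_b}.
\]
The sign of $N_1$ shows that $\omega_{1,p_1}>0$. By \eqref{eq:N}, all the other $\omega_{b,j}$ have absolute value at most $1/(e-1)$; for $b\ge2$ this uses $p_1\ge2$. Multiplying the weights by $M$, we obtain an integer vector $w$ with
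\begin{equation}\label{eq:w}
\min_iw_i\ge\frac{e-2}{e-1}\,M.
\end{equation}
It is primitive, because its entries at $t$ and $y_{B,1}$ are $M$ and $M\pm1$.

(iii) On the arc $x_i=\tau^{w_i}$, every $m_j$ and every $m_*$ equals $t^e$, so every $P_b$ vanishes. Since $e\ge6$, we have $(e+3)(e-2)>(e+1)(e-1)$. Then \eqref{eq:w} gives $dw_i>(e+1)M$ for all $i$. So $-t^{e+1}$ is the dominant term, and this is a descent arc. On the $t$-axis, $f$ is positive for small $t>0$.

(iv) Along such an arc, $\sum_bP_b+\sum_ix_i^d\le t^{e+1}$. Hence $t>0$ for small $\tau>0$, and $P_b/t^e\to0$ for each $b$. Within a block,
\[
\frac{P_b}{t^e}=\Phi\Big(\frac{m_1}{t^e},\dots,\frac{m_p}{t^e}\Big),\qquad\Phi(\mu)=q-p+\sum_{j=1}^p\mu_j-q\,(\mu_1\cdots\mu_p)^{1/q}.
\]
Because $p<q$, the function $\Phi$ is coercive on $\RR^p_+$. By the equality case of the AM--GM inequality, it vanishes only at $(1,\dots,1)$. Therefore $m_j/t^e\to1$ for every $j$ and every block. In particular, no coordinate vanishes identically, and the order vector satisfies the conditions in (ii).
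\end{proof}

\begin{theorem}\label{th:isolated}
Let $n\ge2$. In each of the following cases there is an $f\in\ZZ[x]$ of degree $d$ that has finitely many KKT points on $\RR^n_+$, such that $0$ is a KKT point but not a local extremum point, and the stated bound holds for $r=1,\dots,n-1$:
\begin{enumerate}
\item[\rm(i)] if $d>4n$, then $\delta_r\ge\dfrac rn\,(d-4n)^{n-r}$;
\item[\rm(ii)] if $d\ge12$, then $\delta_r\ge\beta(d)^{n-1}/d^{\,r}$, where
\[
\beta(d)=(d-6)^{1-3/(d-8)}=d-3\ln d-O(1).
\]
\end{enumerate}
Moreover, $0$ is a strict local minimizer of $f$ on $\RR^n_+\cap V$ for every algebraic set $V\ni0$ of dimension at most $r$ whose degree is less than the bound.
\end{theorem}
\begin{proof}
We use \eqref{eq:f2}. Let $\Pi$ be the convex hull of the exponents of $t^e$ and of the $m_j$ of all blocks. By Proposition~\ref{prop:rigid}(ii), $\Pi$ has dimension $n-1$ and $\langle w,\cdot\rangle=eM$ on $\Pi$. Also $\Pi\subset e\Delta_n$.

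Suppose that $V\ni0$ has dimension at most $r$ and that $0$ is not a strict local minimizer on $S\cap V$. By Lemma~\ref{lem:csl} and Proposition~\ref{prop:rigid}(iv), $V$ contains an arc whose order vector is a multiple of $w$. So Lemma~\ref{lem:volume} applies with $W=eM$, and it remains to choose the parameters.

(i) Take $B=1$, $q=n$ and $e=n\lfloor(d-3)/n\rfloor$. Then $e\ge3n$ and $e\ge d-n-2$. The barycentre of the simplex $\Pi$ is the exponent of $m_*$, which is a lattice point. By \eqref{eq:N},
\[
nM\ge(e-n-2)(e-1)^{n-2}\ge e^{n-1}(1-2n/e).
\]
Lemma~\ref{lem:volume}(ii) now gives
\[
\deg V\ge\frac{rM}{e^{r-1}}\ge\frac rn\,e^{n-r}\Big(1-\frac{2n}e\Big)\ge\frac rn\,(e-2n)^{n-r}\ge\frac rn\,(d-4n)^{n-r}.
\]

(ii) Take $q=\lfloor(d-3)/3\rfloor\ge3$ and $e=3q\ge d-5$. Use $B=\lceil(n-1)/(q-1)\rceil$ blocks, all of size $q-1$ except possibly the last. Since $q-1\ge(d-8)/3$, we have $B\le1+3(n-1)/(d-8)$. By \eqref{eq:N},
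\[
M\ge(d-6)^{n-1-B}\ge\beta(d)^{n-1}/d.
\]
Lemma~\ref{lem:volume}(i) gives $\deg V\ge M/e^{r-1}\ge\beta(d)^{n-1}/d^{\,r}$.
\end{proof}

\begin{remark}
In case (i), every descent arc satisfies $y_{1,1}\sim t^{1+1/N_1}$. Its Puiseux expansion in $t$ therefore has ramification index at least $|N_1|\ge(d-4n)^{n-1}/n$. This applies in particular to the descending branches of the tangency curve, for every choice of inner product.
\end{remark}

\section{Computational aspects}\label{sec:comp}

When the data are rational, the ideals computed in \cite{GKJP} have rational generators, and the relevant quantity is $\delta_r^\QQ$. For this quantity we can dispense with the constraints. In this section $S=\RR^n$ and $x^*=0$.

\subsection{From nonnegative forms to critical points}
Let $y=(y_1,\dots,y_m)$. Call a form $P\in\QQ[t,y]$ of even degree $e\ge2$ \emph{admissible} if $P\ge0$ on $\RR^{m+1}$, if $P(0,y)>0$ for $y\ne0$, and if
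\[
Z=\{\xi\in\RR^m\mid P(1,\xi)=0\}
\]
is finite and nonempty. For $m=0$ we allow $P=0$. Define
\[
f_0=P-t^{e+1},\qquad f_1=P+z^2-z\,t^{e-1}.
\]
We use $f_0$ when $m\ge1$, with $n=m+1$. We use $f_1$ when $e\ge4$, with $n=m+2$.

\begin{proposition}\label{prop:forms}
Let $P$ be admissible. Then the following statements hold:
\begin{enumerate}
\item[\rm(i)] for both $f_0$ and $f_1$, the origin is an isolated critical point and is not a local extremum point;
\item[\rm(ii)] if no nonzero rational polynomial of degree at most $e-2$ vanishes at a point of $Z$, then $\delta_{n-1}^\QQ\ge e-1$ for both $f_0$ and $f_1$;
\item[\rm(iii)] if $[\QQ(\xi):\QQ]\ge D$ for all $\xi\in Z$, then $\delta_1^\QQ\ge(e-1)D$ for $f_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) A polynomial has finitely many critical values, so it vanishes at its critical points near $0$. For $f_0$, Euler's identity at such a point gives $eP=(e+1)t^{e+1}$, while $P=t^{e+1}$. For $f_1$, we have $2z=t^{e-1}$, and Euler's identity in $(t,y)$ gives $eP=(e-1)t^{2e-2}/2$, while $P=t^{2e-2}/4$. In both cases $t=0$ and $P=0$, so the point is the origin.

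For $\xi\in Z$, the arcs $(\tau,\tau\xi)$ and $(\tau,\tau\xi,\tau^{e-1}/2)$ are descent arcs of $f_0$ and $f_1$. On $\{t=0\}$, both polynomials are positive away from the origin.

(ii) Along any descent arc, $t\ne0$. For $f_0$ we have $P<t^{e+1}$. For $f_1$ we have $P<t^{2e-2}/4$ and $0<z/t^{e-1}<1$. In both cases $P(1,y/t)\to0$. Since $P(1,\cdot)$ is coercive, $y/t$ tends to a point $\xi\in Z$. For $f_1$, the orders $w_t,w_z$ of $t$ and $z$ satisfy
\begin{equation}\label{eq:z}
(e-1)\,w_t\le w_z<\infty.
\end{equation}

Let $h\ne0$ be a rational polynomial of degree at most $e-2$. Write $h=\sum z^jh_{j,s}(t,y)$, with $h_{j,s}$ homogeneous of degree $s\le e-2$; for $f_0$, only $j=0$ occurs. If $h_{j,s}\ne0$, then $h_{j,s}(1,\xi)\ne0$, so the corresponding term has order exactly $jw_z+sw_t$ on the arc. By \eqref{eq:z}, these orders are pairwise distinct. Hence $h$ does not vanish on the arc.

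(iii) Let $V$ be a one-dimensional descent variety defined over $\QQ$, and take a descent arc in $V$. The rational polynomials that vanish on the arc form a prime ideal. It defines a curve $C\subset V$, whose function field $K$ over $\QQ$ embeds in $\RR((\tau))$. Intersecting $C$ with a general hyperplane $z=\text{const}$ shows that $[K:\QQ(z)]\le\deg C\le\deg V$.

The order in $\tau$ induces a discrete valuation $v$ on $K$, which we normalize to have value group $\ZZ$. By \eqref{eq:z}, $v(z)\ge(e-1)v(t)\ge e-1$. The residue field $\kappa$ of $v$ contains the coordinates of $\xi$, which are the residues of the $y_i/t$. The fundamental inequality for extensions of valuations gives
\[
[K:\QQ(z)]\ge v(z)\,[\kappa:\QQ]\ge(e-1)D.\qedhere
\]
\end{proof}

\subsection{Rational descent varieties}

\begin{theorem}\label{th:rational}
Let $n\ge2$ and $d\ge4$. In each of the following cases there is an $f\in\QQ[x]$ of degree at most $d$ for which $0$ is an isolated critical point, is not a local extremum point in $\RR^n$, and satisfies the stated bound:
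\begin{enumerate}
\item[\rm(i)] if $n$ and $d$ are even, then $\delta_{n-1}^\QQ=d-1$;
\item[\rm(ii)] for all $n$ and $d$, $\delta_{n-1}^\QQ\ge d-3$;
\item[\rm(iii)] if $d$ is even, $q\ge2$ divides $d$ and $n=2+B(q-1)$ with $B\ge1$, then
\[
\delta_1^\QQ\ge(d-1)\,d^{\,n-2}/q^B.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) and (ii). Let $e\ge2$ be even and let $B\ge0$. By Hilbert's irreducibility theorem, the rational specializations that preserve the Galois group of a product of $B$ generic monic polynomials of degree $e$ are dense in $\RR^{eB}$ \cite[Chapter 3]{Serre}. Having no real root is a nonempty open condition. So there are monic $g_1,\dots,g_B\in\QQ[X]$ of degree $e$, without real roots, whose product has Galois group $(\mathfrak S_e)^B$. In the variables $y=(u_1,v_1,\dots,u_B,v_B)$, put
\[
P=\sum_{b=1}^B\ \prod_{g_b(\theta)=0}\big(\theta^2t+\theta u_b+v_b\big).
\]
Each product is a norm form, as in \cite{Scheiderer}. It is nonnegative because its factors come in conjugate pairs. At a real point it vanishes if and only if
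\[
(u_b,v_b)=t\,\big(-\theta-\bar\theta,\ \theta\bar\theta\big)
\]
for some root $\theta$ of $g_b$. Hence $P$ is admissible, and $Z\subset Z_1\times\dots\times Z_B$, where
\[
Z_b=\{(-\theta-\theta',\ \theta\theta')\mid\theta\ne\theta',\ g_b(\theta)=g_b(\theta')=0\}.
\]

Suppose that a rational polynomial $h$ of degree at most $e-2$ vanishes at a point of $Z$. The Galois group acts transitively on $Z_1\times\dots\times Z_B$, so $h$ vanishes on this whole set. Each of the $e$ lines $\theta^2+\theta u+v=0$ with $g_b(\theta)=0$ contains $e-1$ points of $Z_b$. A polynomial in $(u,v)$ of degree at most $e-2$ that vanishes on $Z_b$ therefore vanishes on all these lines, and is zero. Applying this to one block at a time, we get $h=0$.

Thus Proposition~\ref{prop:forms}(ii) applies. For even $n$, use $f_1$ with $B=(n-2)/2$ and $e=2\lfloor d/2\rfloor$. For odd $n$, use $f_0$ with $B=(n-1)/2$ and $e=2\lfloor(d-1)/2\rfloor$. This proves (ii) and the lower bound in (i). The upper bound in (i) is Theorem~\ref{th:upper}.

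(iii) Split $y$ into $B$ blocks of size $p=q-1$. For each block take distinct primes $\ell_1,\dots,\ell_p$, none of them used in another block, and put
\[
c_j=\ell_j\quad(j<p),\qquad c_p=(\ell_1\cdots\ell_{p-1})^{q-1}\ell_p^q,\qquad c=\ell_1\cdots\ell_p.
\]
Let $P$ be the sum over all blocks of the forms
\[
t^d+\sum_{j=1}^pc_jy_j^d-q\,c\,(ty_1\cdots y_p)^{d/q}.
\]
Since $c_1\cdots c_p=c^q$, the AM--GM inequality shows that $P$ is admissible and that every $\xi\in Z$ has $|\xi_j|=c_j^{-1/d}$ in each block.

Within a block, take integers $0\le\nu_j<d$ for $j<p$ and $0\le\nu_p<d/q$. Then
\[
\prod_{j=1}^p|\xi_j|^{\nu_j}=\ell_p^{-q\nu_p/d}\prod_{j<p}\ell_j^{-(\nu_j+(q-1)\nu_p)/d}.
\]
The $d^p/q$ exponent vectors on the right are pairwise distinct modulo $\ZZ^p$. By Besicovitch's theorem \cite{Bes}, products of rational powers of distinct primes whose exponent vectors are distinct modulo the integers are linearly independent over $\QQ$. Taking products over all blocks, we get
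\[
[\QQ(\xi):\QQ]\ge(d^p/q)^B=d^{\,n-2}/q^B.
\]
Now apply Proposition~\ref{prop:forms}(iii) with $e=d$.
\end{proof}

\begin{remark}
For $B=1$, part (iii) gives $\delta_1^\QQ\ge(d-1)^{n-1}/(n-1)$. For $q=d=4$ it gives quartics with $\delta_1^\QQ\ge3\cdot16^{(n-2)/3}$ whenever $n\equiv2\pmod3$. This growth rate $16^{1/3}>2.51$ should be compared with the rate $2$ of the chain of squares and the rate $3$ of Theorem~\ref{th:upper}.
\end{remark}

\begin{example}
The polynomial $X^4-X+1$ has no real root and has Galois group $\mathfrak S_4$. Its norm form is Scheiderer's quartic \cite{Scheiderer}, and it leads to
\begin{align*}
f={}&v^4+vu^3+u^4-3v^2ut-4vu^2t+2v^2t^2+vt^3+ut^3+t^4\\
&+z^2-zt^3.
\end{align*}
The origin is an isolated critical point of $f$ in $\RR^4$ and is not a local minimizer. It is nevertheless a local minimizer on every rational quadric through it. So the test fails on all rational quadrics, whereas it succeeds on the cubic $\partial f/\partial z=0$.
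\end{example}

\section{Conclusions}

The tangency method decides the type of a KKT point on a curve of degree about $d^{n-1}$. Over polyhedra, for fixed $n$ and large $d$, no other curve has asymptotically smaller degree in the worst case, and each extra dimension saves only a factor $d$. If the KKT point is required to be isolated, at most a further factor $n/r$ can be saved asymptotically. For rational hypersurfaces in the unconstrained isolated case, nothing can be saved when $n$ and $d\ge4$ are even.

Two gaps remain. For isolated KKT points and $n\ge3$, we have not determined the leading constant of $\delta_r$, which lies between $r/n$ and $1$. Also, our bounds for varieties with arbitrary coefficients use the constraints $x\ge0$ when $n\ge3$, and our unconstrained bounds use rationality. We do not know whether $\delta_1$ can come within a factor polynomial in $n$ of $d^{n-1}$ when both restrictions are dropped.

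\appendix
\section{On the upper bound}\label{app}

The argument combines polar varieties with a perturbation, as is usual in algorithmic real algebraic geometry \cite{BPR}. We include it to obtain the precise constant without assuming that $x^*$ is isolated.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The statement is local, so we may assume that $x^*=0$, $f(0)=0$ and $S$ is a polyhedral cone. The set $Q=S\cap\{\|x\|_\infty=1\}$ is a finite union of polytopes, each contained in a facet of the cube. Let $F$ range over their nonempty faces. Let $E_F$ be the complex linear span of $F$, and let $k=\dim E_F$. Choose real linear coordinates $(s,u_1,\dots,u_{k-1})$ on $E_F$ in which the affine hull of $F$ is $\{s=1\}$.

If $k\le r$, put $V_F=E_F$. If $k>r$, consider the map
\[
G_F=\Big(\frac{\partial f}{\partial u_1},\dots,\frac{\partial f}{\partial u_{k-r}}\Big)\colon E_F\to\CC^{k-r}.
\]
Outside a proper algebraic subset of $\CC^{k-r}$, the fibres of $G_F$ have dimension at most $r$. Choose a rational linear form $\lambda$ on $\RR^n$ such that, for each of these finitely many faces, the vector $c_F=(\partial\lambda/\partial u_j)_{j\le k-r}$ avoids that subset. Then $\epsilon c_F$ avoids it for all but finitely many $\epsilon\in\CC$. Let $Y_F$ be the union of those irreducible components of
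\[
\{(x,\epsilon)\in E_F\times\CC\mid G_F(x)=\epsilon c_F\}
\]
on which $\epsilon$ is not constant. Then $\dim Y_F\le r+1$, and $\deg Y_F\le(d-1)^{k-r}$ by the B\'ezout inequality. Hence $V_F=\{x\mid(x,0)\in Y_F\}$ has dimension at most $r$ and degree at most $(d-1)^{n-r}$.

Fix $\tau>0$, and let $x_\epsilon$ minimize $f-\epsilon\lambda$ on $\tau Q$. Along some sequence $\epsilon\to0^+$, the points $x_\epsilon$ lie in the relative interior of one set $\tau F$ and converge to a minimizer $x$ of $f$ on $\tau Q$. If $k\le r$, then $x\in V_F$. If $k>r$, first-order optimality on $\tau F$ gives $G_F(x_\epsilon)=\epsilon c_F$. So $(x_\epsilon,\epsilon)\in Y_F$ for all but finitely many terms of the sequence, and again $x\in V_F$.

The minimum of $f$ on $\tau Q$ is negative for arbitrarily small $\tau$, and there are finitely many faces. Therefore some $V_F$ is a descent variety. If the data are rational, the coordinates can be chosen rational. Then $Y_F$ is stable under all automorphisms of $\CC$, so $V_F$ is defined over $\QQ$.
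\end{proof}

\end{document}
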